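\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gb}{\overline G}
\newcommand{\JP}{J$_{p+1}$SW}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{On the failure of heavy-traffic splitting for a class of parallel queues with heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $S$ parallel queues in which a customer takes a free server if there is one, and otherwise joins the $(p+1)$-th shortest workload, $1\le p<S$. Moyal suggested that near saturation this system behaves like a split one: a loss system of $p$ servers overflowing into a FCFS system of $S-p$ servers. We show that it does not when arrivals are Poisson and service times are i.i.d.\ with a regularly varying tail of index $-\alpha$, $1<\alpha<2$. At the critical load the split system is null recurrent. The original one is null recurrent if an explicit integral is negative, and transient if it is positive; the case where it vanishes is left open. For large $S$, the transition occurs when $S-p$ is of order $S^{1/(3-\alpha)}$. Just below the critical load, the probability of an empty system vanishes with an explicit exponent larger than $1$, against $1$ for the split system. The rescaled stationary workload converges to an explicit law, which is never the Mittag-Leffler law obtained for the split system.
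\end{abstract}
{\bf keywords:} Parallel queues, Heavy traffic, Regular variation, Transience, Lyapunov functions;\\
{\bf subject class (MSC 2020):} Primary 60K25, Secondary 60J25, 60F05.

\section{Introduction}

This paper concerns the behavior near saturation of the policy {\em Join the $(p+1)$-th Shortest Workload} (\JP), studied by Moyal \cite{Moy}. There are $S$ servers, each with its own line. An incoming customer takes a free server if possible, and otherwise joins for good the line having the $(p+1)$-th smallest workload. For $p=0$ this is the FCFS queue of Kiefer and Wolfowitz \cite{KW}. For $p\ge1$ the workload recursion is not monotonic, and a load smaller than $S$ does not guarantee stability.

Sufficient stability conditions are given in \cite{Moy}, together with the following interpretation. When the $S-p$ largest workloads are high, the other $p$ servers only receive customers who find one of them free. So the system should resemble a {\em split system}, made of a loss system of $p$ servers whose overflow feeds a FCFS system of $S-p$ servers. The splitting is not proved in \cite{Moy}, where it motivates a conjecture on the stability region. Moyal and Perry \cite{MP} later proved stability and instability results for related policies, based on queue lengths, with exponential service times.

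Here we leave the stability region aside and ask whether the two systems actually behave alike at saturation. They differ in one respect only. Under \JP, a customer who takes a free server may bring more work than the $(p+1)$-th workload, and two servers then exchange roles. We call this a {\em swap}. Swaps become rare as the workloads grow, so one may expect them to be negligible.

They are not negligible when arrivals are Poisson and the service times have a regularly varying tail of index $-\alpha$, $1<\alpha<2$. At workload $x$, swaps occur at a rate of order $x^{-\alpha}$, and each of them causes an additional idle time of order $x$. The resulting drift $x^{1-\alpha}$ has the same order as the $\alpha$-stable fluctuations of the input. For this class of inputs we identify an exponent $\kappa<1$ which measures the outcome; its counterpart for the split system is $1$. We prove the following.
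\begin{itemize}
\item At the critical load, the \JP\ system is null recurrent if $\kappa>0$ and transient if $\kappa<0$ (Theorem \ref{thm:crit}). Both cases occur for every $\alpha\in(1,2)$ (Corollary \ref{cor:phase}).
\item At distance $\eps$ below the critical load, the stationary probability of an empty system is $\eps^{(\alpha-\kappa)/(\alpha-1)+o(1)}$ (Theorem \ref{thm:empty}).
\item The heavy-traffic limit of the stationary workload has an explicit density, of order $z^{\alpha-\kappa-1}$ at the origin (Theorem \ref{thm:limit}). For the split system we recover the Mittag-Leffler (or Kovalenko) law, which is the limit found by Boxma and Cohen \cite{BC} for the single-server queue.
\end{itemize}
We do not decide recurrence when $\kappa=0$, and we do not treat service times of finite variance.

The use of power functions to classify chains with vanishing drift goes back to Lamperti \cite{Lam}. The closest result to Theorem \ref{thm:crit} is the classification, by Georgiou, Menshikov, Petritis and Wade \cite{GMPW}, of heavy-tailed chains on the half-line with a drift of order $x^{1-\alpha}$. We follow their Lyapunov method, but their theorem does not apply here. Our process has $S$ coordinates, and the tail constant of its increments changes at the scale of the current state, which their assumptions exclude. Increments of this kind appear in the scaling limits of Bertoin and Kortchemski \cite{BK}. The moment recursion and the series behind Theorem \ref{thm:limit} are of a type known for exponential functionals of L\'evy processes, see Bertoin and Yor \cite{BY} and Patie \cite{Pat}. Our main task is to derive a drift estimate for the queue that is uniform up to the critical load.

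Section \ref{sec:prelim} collects notation and facts on loss systems. The two models and the main results are presented in Section \ref{sec:model}. In Section \ref{sec:aux} we study an auxiliary embedded chain and establish the drift estimate, Proposition \ref{prop:drift}. The main results are deduced from it in Section \ref{sec:proofs}.

\section{Preliminary}\label{sec:prelim}

\subsection{Main notation}

Fix integers $1\le p<S$ and let $k=S-p$. For $w=(w(1),\dots,w(S))\in\R_+^S$, write $|w|=\sum_iw(i)$. Customers arrive at the points $t_1<t_2<\cdots$ of a Poisson process of rate $\lambda$. Their service times $\sigma_1,\sigma_2,\dots$ are i.i.d.\ copies of a positive variable $\sigma$, independent of the arrivals. Let $A_t=\sum_{t_j\le t}\sigma_j$ and $\rho=\lambda\E\sigma$. The law $G$ of $\sigma$ is fixed, and $\rho$ varies through $\lambda$. Throughout the paper,
\[
\Gb(x):=\P(\sigma>x)\ \text{ is regularly varying of index }-\alpha,\qquad 1<\alpha<2,
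\]
and $\nu=\alpha-1$. We use the following standard facts \cite[\S1.5--1.6]{BGT}.
\begin{itemize}
\item $\E[(1+\sigma)^2;\sigma\le z]\le Cz^2\Gb(z)$ for $z\ge1$.
\item On $(\eta,\infty)$, $\eta>0$, the measures $\P(\sigma/x\in du)/\Gb(x)$ converge weakly to $\alpha u^{-\alpha-1}du$ as $x\to\infty$, together with their moments of order less than $\alpha$.
\item (Potter's bounds.) For $\delta>0$ and $y\ge x$ large, $\frac12(y/x)^{-\alpha-\delta}\le\Gb(y)/\Gb(x)\le2(y/x)^{-\alpha+\delta}$.
\end{itemize}

\subsection{Loss systems}

In a loss system of $j$ servers with this input, the long-run fraction of time with $i$ busy servers is proportional to $\rho^i/i!$, $0\le i\le j$, whatever the law $G$ \cite{Sev}. The loss probability and the mean number of idle servers are thus
\[
B_j=\frac{\rho^j/j!}{\sum_{i=0}^j\rho^i/i!},\qquad I_j=j-\rho(1-B_j),
\]
and work is lost at rate $\rho B_j$. This rate decreases in $j$. As a function of $\rho>0$ it has a positive derivative and ranges over $(0,\infty)$. Define the {\em critical load} $\rho_*=\lambda_*\E\sigma$ as the solution of $\rho B_p=k$, and let
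\[
\eps=k-\rho B_p=S-\rho-I_p .
\]
Then $\eps/(\rho_*-\rho)$ has a positive limit as $\rho\uparrow\rho_*$. We always assume $\rho_*/2\le\rho\le\rho_*$. Constants $C$ may change from line to line, and depend neither on $\rho$ nor on the initial state.

The following quantities are evaluated at $\rho=\rho_*$:
\[
B=B_p,\qquad I=I_p,\qquad c=\rho_*(B_{p-1}-B_p),\qquad d=1-c=I_p-I_{p-1}.
\]
Let $V$ be the variance of the number of busy servers, for $p$ servers at load $\rho_*$. A direct computation gives $\rho_*B_{p-1}=pB/(1-B)$ and $V=\rho_*(1-B)-\rho_*BI$. Hence
\begin{equation}\label{eq:cd}
c=\frac{BI}{1-B}=\frac{kI}{p-I},\qquad (1-B)d=\frac V{\rho_*},
\end{equation}
and in particular $0<c,d<1$.

\begin{lemma}\label{lem:loss}
Start the loss system of $p$ servers from workloads $u\in\R_+^p$. Let $\mathcal I_u(t)$ be the total idle time and $\mathcal O_u(t)$ the work lost up to time $t$, and let $n_u(t)=\#\{i:u(i)\le t\}$.
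\begin{itemize}
\item[(i)] As $\ell\to\infty$, uniformly in $\rho$, the following tends to $0$ in probability:
\[
\frac1\ell\sup_u\sup_{t\le\ell}\Bigl(\Bigl|\mathcal I_u(t)-\int_0^tI_{n_u(r)}dr\Bigr|+\Bigl|\mathcal O_u(t)-\int_0^t\rho B_{n_u(r)}dr\Bigr|+|A_t-\rho t|\Bigr).
\]
\item[(ii)] Let $u=\mathbf 0$, and let $T>0$ be an integrable stopping time at which the loss system is empty. Then $\E\,\mathcal I_{\mathbf 0}(T)=I_p\E T$, and the mean time in $[0,T]$ during which all $p$ servers are busy is $B_p\E T$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Cut time at the ends of the busy periods of the infinite-server queue having the same input, started empty. A busy period and the work it brings are integrable, and stochastically increasing in $\lambda$. So the lengths and inputs of these i.i.d.\ cycles are uniformly integrable in $\rho$. During a cycle containing none of the times $u(i)$, the function $n_u$ has a constant value $j$, and the system evolves as a loss system of $j$ servers started empty. Whatever $u$, such cycles form at most $p+1$ runs. Apply the maximal form of the weak law of large numbers to the cycle rewards of each of the systems $j=0,\dots,p$. The remaining cycles, at most $p+1$ including the last one, contribute $o(\ell)$ in probability, since the largest cycle length and input up to time $\ell$ do. The case $j=0$ gives the statement on $A_t$.

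(ii) Concatenating independent copies of the path on $[0,T]$ yields a loss system started empty. Apply the renewal-reward theorem.
\end{proof}

\section{Two systems of $S$ parallel queues}\label{sec:model}

\subsection{The service profiles}

In both systems the state at time $t$ is a vector $W_t\in\R_+^S$ of workloads, right-continuous in $t$. Its {\em lower block} $W_t(1)\le\dots\le W_t(p)$ and its {\em upper block} $W_t(p+1)\le\dots\le W_t(S)$ are kept sorted. Positive workloads decrease at unit rate. A customer of service time $\sigma$ who finds the state $w$ acts as follows.
\begin{itemize}
\item If $w(1)>0$, in both systems $\sigma$ is added to $w(p+1)$.
\item If $w(1)=0$, in the {\em split system} $w(1)$ is replaced by $\sigma$.
\item If $w(1)=0$, in the {\em \JP\ system} $w(1)$ is replaced by $\sigma\wedge w(p+1)$, and $w(p+1)$ by $\sigma\vee w(p+1)$.
\end{itemize}
The states of the \JP\ system also satisfy $w(p)\le w(p+1)$. Its last rule thus says that the customer takes a free server and the whole vector is sorted, which is the policy of \cite{Moy}. A swap occurs when $w(1)=0$ and $\sigma>w(p+1)$. Started from the same state with the same input, the two systems coincide until the first swap.

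Write $Y_t=|W_t|$. A system is {\em transient} if $Y_t\to\infty$ a.s.\ from every initial state, and {\em recurrent} if it reaches $\mathbf 0$ a.s.\ from every initial state. Starting from $\mathbf 0$, let $m$ be the mean time until the end of the first busy period. A recurrent system is {\em null recurrent} if $m=\infty$ and {\em positive recurrent} otherwise. In the latter case it is regenerative and has a unique stationary law, which gives mass $1/(\lambda m)$ to $\mathbf 0$.

\subsection{The critical exponent}

Suppose that the upper block holds a large, evenly shared workload $x$, and that a customer brings work $ux$. If the customer takes a free server, one server of the lower block is blocked for a time $ux$ in the split system, but only for a time $(u\wedge k^{-1})x$ under \JP. While it is blocked, the mean number of idle servers is reduced by $d$. Lemma \ref{lem:jump} will confirm that the net relative increase of the workload is
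\[
g(u)=u-d\,(u\wedge k^{-1})\ \text{ under \JP},\qquad \tilde g(u)=cu\ \text{ in the split system}.
\]
Let $h_s(z)=(z^s-1)/s$, with $h_0=\log$. For $\re s<\alpha$ define
\begin{equation}\label{eq:phi}
\varphi(s)=\int_0^\infty\Bigl[B\bigl(h_s(1+u)-u\bigr)+(1-B)\bigl(h_s(1+g(u))-cu\bigr)\Bigr]\frac{\alpha\,du}{u^{\alpha+1}},
\end{equation}
and define $\tilde\varphi$ likewise from $\tilde g$. Two integrations by parts reduce $\tilde\varphi$ to a Beta integral:
\begin{equation}\label{eq:phitilde}
\tilde\varphi(s)=-\omega\,\frac{\Gamma(\alpha-s)}{\Gamma(1-s)},\qquad \omega=\bigl(B+(1-B)c^\alpha\bigr)\,|\Gamma(1-\alpha)|.
\end{equation}

\begin{lemma}\label{lem:phi}
The function $\varphi$ is analytic. On $(-\infty,\alpha)$ it has a positive derivative, tends to $-\infty$ at $-\infty$, and has a unique zero $\kappa$, which satisfies $\kappa<1$. For real $s<\alpha$ and $t\neq0$ we have $\re\varphi(s+it)<\varphi(s)$, and $\re\varphi(s+it)\to-\infty$ as $|t|\to\infty$, locally uniformly in $s$. The same holds for $\tilde\varphi$, except that its zero is $1$.
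\end{lemma}

\begin{proof}
Since $h_s(z)=\int_0^{\log z}e^{sv}dv$ and $0\le g(u)\le u$, Fubini's theorem gives
\[
\varphi(s)-\varphi(s')=\int_0^\infty(e^{sv}-e^{s'v})\Pi(v)\,dv
\]
for a function $\Pi$ satisfying $B(e^v-1)^{-\alpha}\le\Pi(v)\le(e^v-1)^{-\alpha}$. This yields analyticity and $\varphi'>0$. It also yields $\varphi(-\infty)=-\infty$, because $\Pi$ is not integrable at $0$. Moreover
\[
\varphi(s)-\re\varphi(s+it)=\int_0^\infty e^{sv}(1-\cos tv)\Pi(v)\,dv>0,
\]
and this tends to infinity by the Riemann--Lebesgue lemma applied on $[\delta,1]$, with $\delta$ small. The same argument applies to $\tilde\varphi$. Finally $g(u)=cu+d(u-k^{-1})^+$, so $\varphi(1)=(1-B)dk^\nu/\nu>0$, whereas $\tilde\varphi(1)=0$.
\end{proof}

\subsection{Main results}

All statements are under the assumptions of Section \ref{sec:prelim}: Poisson arrivals, a service tail regularly varying of index $-\alpha$ with $1<\alpha<2$, and $1\le p<S$. The sign of $\kappa$ is opposite to that of
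\begin{equation}\label{eq:phi0}
\varphi(0)=(1-B)\int_{1/k}^\infty\log\Bigl(1+\frac{d(u-k^{-1})}{1+cu}\Bigr)\frac{\alpha\,du}{u^{\alpha+1}}-\bigl(B+(1-B)c^\alpha\bigr)\frac\pi{\sin\pi\nu}.
\end{equation}

\begin{theorem}\label{thm:crit}
Let $\rho=\rho_*$. The split system is null recurrent. The \JP\ system is null recurrent if $\varphi(0)<0$, and transient if $\varphi(0)>0$.
\end{theorem}

The criterion involves only $S$, $p$ and $\alpha$.

\begin{corollary}\label{cor:phase}
Fix $\alpha\in(1,2)$, and consider the \JP\ system at its critical load.
\begin{itemize}
\item[(i)] If $p=1$, it is null recurrent for every $S\ge2$.
\item[(ii)] Let $S\to\infty$, with $p$ depending on $S$ so that $(S-p)^{3-\alpha}/S\to\ell\in[0,\infty]$. For $S$ large, the system is transient if $\ell<\frac{\sin\pi\nu}{\pi\nu}$, and null recurrent if $\ell>\frac{\sin\pi\nu}{\pi\nu}$.
\item[(iii)] If $S-p=\lfloor\sqrt S\rfloor$, then $\kappa\to-\infty$ as $S\to\infty$.
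\end{itemize}
\end{corollary}

Below the critical load the two systems differ for all values of $S$, $p$ and $\alpha$, including those for which $\kappa=0$.

\begin{theorem}\label{thm:empty}
For $\rho<\rho_*$ close enough to $\rho_*$, both systems are positive recurrent. Let $W_\infty$ and $\tilde W_\infty$ be stationary profiles of the \JP\ system and of the split system. As $\rho\uparrow\rho_*$,
\[
\P(W_\infty=\mathbf 0)=\eps^{\frac{\alpha-\kappa}{\alpha-1}+o(1)},\qquad \P(\tilde W_\infty=\mathbf 0)=\eps^{1+o(1)}.
\]
\end{theorem}

The first exponent exceeds $1$, and by Corollary \ref{cor:phase}(iii) it can be arbitrarily large. Now let $a(x)=\lambda_*x\Gb(x)$, which is regularly varying of index $-\nu$. Choose $b=b(\eps)\to\infty$ with $a(b)\sim\eps$ as $\eps\to0$, so that $b=\eps^{-1/\nu+o(1)}$.

\begin{theorem}\label{thm:limit}
As $\rho\uparrow\rho_*$, the vector $W_\infty/b$ converges in law to $(0,\dots,0,Z/k,\dots,Z/k)$, with $p$ zeros, where $Z$ has a density on $(0,\infty)$ proportional to
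\begin{equation}\label{eq:density}
z^{\alpha-\kappa-1}\sum_{n\ge0}\frac{z^{n\nu}}{\prod_{i=1}^n\varphi(\kappa-i\nu)}.
\end{equation}
The same convergence holds for $\tilde W_\infty/b$, with $Z$ replaced by the Mittag-Leffler variable $\tilde Z$ given by
\[
\P(\tilde Z>z)=\sum_{n\ge0}\frac{(-z^\nu/\omega)^n}{\Gamma(1+n\nu)}.
\]
\end{theorem}

The split system therefore predicts the correct scale and the correct shape of the profile, but not its law. Near $0$, $\P(Z\le z)$ is of order $z^{\alpha-\kappa}$ and $\P(\tilde Z\le z)$ of order $z^{\alpha-1}$, so the two limits are not even related by a change of scale.

\section{An embedded chain}\label{sec:aux}

From now on $W$ denotes either of the two systems. When it is the split one, $g$, $\varphi$ and $\kappa$ stand for $\tilde g$, $\tilde\varphi$ and $1$.

\subsection{Settled states}

We measure the distance from a profile with an empty lower block and a level upper block by
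\[
D(w)=w(p)\vee\bigl(w(S)-w(p+1)\bigr).
\]
Call an interval $(n-1,n]$, $n\ge1$, {\em effective} if at least $2S+1$ customers of service time at least $1$ arrive in it. These events are i.i.d., and their probability is at least some $q_0>0$ not depending on $\rho$. Let $\Lambda(r,t)$ be the number of effective intervals contained in $(r,t]$. Let $F_t=t+W_t(p+1)$, which is non-decreasing. The bound below plays the role of the bound by the variable $Z_1$ in \cite{Moy}.

\begin{lemma}\label{lem:D}
Any $2S+1$ customers of service time at least $1$ arriving in the same interval $(n-1,n]$ raise $F$ by at least $1$, from just before the first of them to the arrival of the last. Moreover
\[
D(W_t)\le\bigl[D(W_0)-\Lambda(0,t)\bigr]^+\vee\max_{t_j\le t}\bigl[\sigma_j-\Lambda(t_j,t)\bigr]^+.
\]
\end{lemma}

\begin{proof}
Each customer goes either to a free server or to a server of workload $W(p+1)$. Suppose that $F$ starts at $y$ and stays below $y+1$. A given server receives at most one of these customers as a free server, since it then stays busy until time $n$. It receives at most one as a server of workload $W(p+1)$, since its finishing time is afterwards at least $y+1$. This accounts for at most $2S$ customers, a contradiction.

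It follows that $F_t\ge F_r+\Lambda(r,t)$. Customer $j$ leaves by time $F_{t_j}+\sigma_j$, so
\[
t+W_t(S)\le t\vee W_0(S)\vee\max_{t_j\le t}(F_{t_j}+\sigma_j).
\]
Subtracting $F_t$ gives the bound for $W_t(S)-W_t(p+1)$. Also $W_t(p)\le[W_0(p)-t]^+\vee\max_{t_j\le t}[\sigma_j-(t-t_j)]^+$, and $\Lambda(r,t)\le t-r$.
\end{proof}

Fix an integer $\Delta\ge1$ such that $\P(1\le\sigma\le\Delta)>0$ and $\lambda_*\E(\sigma-\Delta+1)^+\le q_0/2$. Call $w$ {\em settled} if $w(p)=0$ and $D(w)\le\Delta$. Let $H$ be the first $t\ge0$ at which $W_t$ is settled. Let $T$ be the first $t>0$ such that either $t\ge t_1$ and $W_t$ is settled, or $W_t=\mathbf 0\ne W_0$. We call $[0,T]$ a {\em step}.

Clearly $H\le T$. At any stopping time before $T$, the rest of the step is no longer than a new step started at that time. Let $\tau_z$ be the arrival time of the first customer whose service time exceeds $z$.

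\begin{lemma}\label{lem:T}
For every state $w$, with $D=D(w)$, every $z\ge1$ and every fixed $q\in[1,\alpha)$,
\begin{align}
\E_wT&\le C(1+D),\label{eq:T1}\\
\E_w(T\wedge\tau_z)^2&\le C(1+D)^2+C(1+D)z^2\Gb(z),\label{eq:T2}\\
\E_w(T+A_T)^q&\le C(1+D)^q.\label{eq:Tq}
\end{align}
\end{lemma}

\begin{proof}
Let $e_n$ be the indicator that $(n-1,n]$ is effective. If $D(W_{n-1})>\Delta$, Lemma \ref{lem:D} gives
\[
D(W_n)-D(W_{n-1})\le-e_n+\sum_{n-1<t_j\le n}(\sigma_j-\Delta+1)^+,
\]
and the right side has mean at most $-q_0/2$. So the set $\{v:D(v)\le\Delta\}$ is reached in mean time at most $2D/q_0$. From there the system settles if nobody arrives for a time $\Delta$, which has probability $e^{-\lambda\Delta}$. In any case, the mean of $D(W)$ after such a trial is at most $\Delta+\rho\Delta$. Repeating the trials gives $\E_wH\le C(1+D)$. Applying this at time $t_1$ gives (\ref{eq:T1}).

By the Markov property and (\ref{eq:T1}),
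\[
\E_w(T\wedge\tau_z)^2=2\,\E_w\int_0^{T\wedge\tau_z}(T\wedge\tau_z-t)\,dt\le C\,\E_w\int_0^{T\wedge\tau_z}\bigl(1+D(W_t)\bigr)dt.
\]
Insert Lemma \ref{lem:D}, with a sum in place of the maximum. The initial term has an expected integral at most $C(1+D)^2$. Given the past up to its arrival, the term of customer $j$ has an expected integral at most $C(1+\sigma_j)^2$. Only customers with $t_j\le T$ and $\sigma_j\le z$ contribute, so by Wald's identity their total is at most $C\lambda\,\E_wT\,\E[(1+\sigma)^2;\sigma\le z]$. This proves (\ref{eq:T2}).

As $\P_w(\tau_z\le T)\le\lambda\Gb(z)\E_wT$, we obtain
\[
\P_w(T>z)\le C(1+D)^2z^{-2}+C(1+D)\Gb(z).
\]
Integrating against $qz^{q-1}$ over $z\ge1+D$, and using that $z\Gb(z)$ is bounded, we get $\E_wT^q\le C(1+D)^q$. Finally, since $q\le2$, the Burkholder--Davis--Gundy inequality gives $\E_w|A_T-\rho T|^q\le C\,\E_w\sum_{t_j\le T}\sigma_j^q\le C\,\E_wT$.
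\end{proof}

We shall use negative powers of the workload of arbitrary order, so we need a strong bound on its downward moves. It holds because $W(p+1)$ drifts upwards as long as $D(W)$ is large.

\begin{lemma}\label{lem:down}
There is $\theta>0$ such that for $\rho$ close enough to $\rho_*$, every $w$ and $0\le z\le w(p+1)$,
\[
\P_w\Bigl(\inf_{t\le T}W_t(p+1)\le w(p+1)-z\Bigr)\le Ce^{-\theta z}.
\]
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,1/2)$ with $k(1+\gamma)<k+c$ and $(k-1)(1+\gamma)<k$. Then choose $\delta\in(0,\gamma/2)$ such that, for $\rho$ close to $\rho_*$,
\begin{equation}\label{eq:gamma}
k(1+\gamma+\delta)<\rho B_{p-1}-\delta,\qquad (k-1)(1+\gamma+\delta)<\rho B_p-\delta.
\end{equation}
Take $\ell$ so large that, with probability at least $1-\delta$, the quantity in Lemma \ref{lem:loss}(i) is at most $\delta$ and no service time arriving in $(0,\ell]$ exceeds $\delta\ell$. We claim that on this event
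\[
w(p+1)\ge2\ell\ \text{ and }\ D(w)\ge2\ell\quad\Longrightarrow\quad W_\ell(p+1)\ge w(p+1)+\gamma\ell.
\]
Indeed there is no swap in $[0,\ell]$, so the lower block is a loss system. Suppose that the conclusion fails. Then $F<w(p+1)+(1+\gamma)\ell$ throughout, so each upper server receives work at most $(1+\gamma+\delta)\ell$. If $w(p)\ge2\ell$, the overflow is at least $(\rho B_{p-1}-\delta)\ell$. If $w(S)-w(p+1)\ge2\ell$, the overflow is at least $(\rho B_p-\delta)\ell$, and the most loaded server receives none of it. Both cases contradict (\ref{eq:gamma}).

By (\ref{eq:T1}), there is $\ell'\ge\ell$ such that $\P_v(T>\ell')\le1/2$ whenever $D(v)<2\ell$. Observe the process at successive times, waiting $\ell$ if the current value of $D(W)$ is at least $2\ell$, and $\ell'$ otherwise. Choose $\theta>0$ so small that
\[
(1-\delta)e^{-\theta\gamma\ell}+\delta e^{\theta\ell}\le1,\qquad e^{\theta\ell'}\le2.
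\]
Since $W(p+1)$ decreases at most at unit rate, $e^{-\theta W_t(p+1)}\mathbf 1_{\{t<T\}}$ is a supermartingale along the observation times, until $W(p+1)$ is observed below $2\ell$. Stop it at the first observation where $W(p+1)\le w(p+1)-z+\ell'+2\ell$. On the event of the lemma such an observation occurs before $T$. Hence the probability is at most $e^{-\theta(z-\ell'-2\ell)}$.
\end{proof}

From now on $\rho$ is close enough to $\rho_*$ for Lemma \ref{lem:down} to hold. Fix $s<\alpha$, and $r>1$ with $r(s\vee1)<\alpha$. For $x\ge1$ and every state $v$ with $v(p+1)\ge x/(2k)$,
\begin{equation}\label{eq:UI}
\Bigl\|\,\sup_{t\le T}\Bigl(\Bigl|h_s\Bigl(\frac{Y_t\vee1}x\Bigr)\Bigr|+\frac{Y_t}x\Bigr)\Bigr\|_{L^r(\P_v)}\le C\Bigl(1+\frac{|v|}x\Bigr)^{s\vee1}.
\end{equation}
For large values of $Y_t$, this follows from $Y_t\le|v|+A_T$, $D(v)\le|v|$ and (\ref{eq:Tq}). Values below $x/(4k)$ occur with a probability exponentially small in $x$, by Lemma \ref{lem:down}, and contribute at most a power of $x$.

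\subsection{The effect of a large customer}

\begin{lemma}\label{lem:jump}
Fix $L$. Let a customer of service time $ux$ arrive at time $0$ and find a state $v$ with $D(v)\le L$ and $\bigl||v|-x\bigr|\le L$. As $x\to\infty$ and $\rho\to\rho_*$, in probability,
\[
\frac{Y_H}x\longrightarrow\begin{cases}1+u&\text{if }v(1)>0,\\1+g(u)&\text{if }v(1)=0,\end{cases}
\]
uniformly in $v$ and in $u$ in compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
We have $v(p+1)=x/k+O(1)$, and $H/x$ is tight by (\ref{eq:T1}). By Lemma \ref{lem:down} and since $x\Gb(x)\to0$, with probability tending to $1$ we have $W(p+1)\ge x/(2k)$ on $[0,H]$, and no service time arriving in $(0,H]$ exceeds $x/(2k)$. Then no upper server is idle, and after time $0$ the lower block is a loss system.

Its initial workloads are at most $L$, with one exception $y$ when $v(1)=0$. This exception is $y=ux\wedge v(p+1)$ under \JP, and $y=ux$ in the split system. Put $y=0$ when $v(1)>0$. In all cases $H\ge y$. By Lemma \ref{lem:loss}(i), the idle time on $[0,H]$ is $I_pH-dy+o(x)$ in probability. Therefore
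\[
Y_H=|v|+ux+A_H-SH+I_pH-dy+o(x)=x+ux-dy-\eps H+o(x),
\]
and $\eps H=o(x)$ in probability.
\end{proof}

\subsection{The drift estimate}

For real $s<\alpha$, let $f_s(x)=h_s(x\vee1)\ge0$ and $\delta_s(w)=\E_wf_s(Y_T)-f_s(|w|)$.

\begin{proposition}\label{prop:drift}
Fix $s<\alpha$. Uniformly over the settled states $w$ with $|w|=x$,
\begin{equation}\label{eq:drift}
\delta_s(w)=\E_w[T]\;x^{s-1}\Bigl[\bigl(\varphi(s)+o(1)\bigr)a(x)-\bigl(1+o(1)\bigr)\eps\Bigr]
\end{equation}
as $x\to\infty$ and $\eps\to0$ jointly, at arbitrary rates. The value $\eps=0$ is allowed.
\end{proposition}

\begin{proof}
Run the split system $\tilde W$ from $w$ with the same input, and let $\tilde Y$ and $\tilde T$ be its total workload and step length. Its lower block is a loss system, empty at times $0$ and $\tilde T$. The expected idle time of its upper block is exponentially small in $x$, by Lemma \ref{lem:down}, (\ref{eq:Tq}) and H\"older's inequality. Wald's identity and Lemma \ref{lem:loss}(ii) thus give
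\[
\E\tilde Y_{\tilde T}-x=(\rho-S+I_p)\E\tilde T+o(a(x))=-\eps\,\E\tilde T+o(a(x)).
\]
Define
\[
R=h_s\Bigl(\frac{Y_T\vee1}x\Bigr)-\Bigl(\frac{\tilde Y_{\tilde T}}x-1\Bigr),\quad\text{so that}\quad\delta_s(w)=x^s\,\E R+x^{s-1}\bigl(\E\tilde Y_{\tilde T}-x\bigr).
\]
Since $\tilde T\ge t_1\wedge(x/k)$, the mean $\E\tilde T$ is bounded below. So it suffices to prove
\begin{equation}\label{eq:goal}
\E R=\lambda_*\Gb(x)\bigl(\varphi(s)\E\tilde T+o(1)\bigr),\qquad \E T=\E\tilde T+o(1).
\end{equation}

Fix $0<\eta<1/(4k)$. Let $\tau=\tau_{\eta x}$, let $A'_t$ be the work brought up to $t$ by the customers of service time at most $\eta x$, and set
\[
\chi=\inf\{t:t+A'_t\ge x/(4k)\},\qquad\zeta=T\wedge\tau\wedge\chi.
\]
For $x$ large, $W_t(p+1)\ge x/(2k)$ on $[0,\chi]$. Hence the two systems coincide on $[0,\chi]\cap[0,\tau)$, where moreover $3x/4\le Y_t\le2x$ and $|Y_t-x|\le k(t+A'_t)$. In particular $\zeta=\tilde T\wedge\tau\wedge\chi$. By (\ref{eq:T2}) and Wald's second identity for $A'$, we have for $x$ large
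\begin{equation}\label{eq:small}
\E(\zeta+A'_\zeta)^2\le C(\eta x)^2\Gb(\eta x)\le C\eta^{2-\alpha}x^2\Gb(x),
\end{equation}
with $C$ independent of $\eta$. We distinguish three events.

\medskip\noindent{\em The event $T<\tau\wedge\chi$.} Here $T=\tilde T$ and $Y_T=\tilde Y_{\tilde T}$. Taylor's formula gives $|R|\le C(\zeta+A'_\zeta)^2/x^2$. By (\ref{eq:small}), the contribution to $\E|R|$ is at most $C\eta^{2-\alpha}\Gb(x)$.

\medskip\noindent{\em The event $\zeta=\chi<\tau$.} By (\ref{eq:small}), its probability is at most $C\eta^{2-\alpha}\Gb(x)$. By (\ref{eq:UI}), applied to both systems at time $\chi$, the conditional mean of $|R|$ is at most $C$. So this event also contributes at most $C\eta^{2-\alpha}\Gb(x)$.

\medskip\noindent{\em The event $\zeta=\tau$.} Its probability is at most $\lambda\Gb(\eta x)\E T$. Thus $\zeta=T=\tilde T$ with probability tending to $1$. By (\ref{eq:Tq}), both $\E(T-\zeta)$ and $\E(\tilde T-\zeta)$ tend to $0$, which proves the second half of (\ref{eq:goal}).

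Let $\Psi(v,u)$ be the conditional mean of $R$ given that $\zeta=\tau$, and that the customer arriving at $\tau$ finds the state $v$ and has service time $ux$. The compensation formula for the Poisson input gives
\begin{equation}\label{eq:comp}
\E[R;\zeta=\tau]=\lambda\,\E\int_0^\zeta\int_{(\eta,\infty)}\Psi(W_t,u)\,\P(\sigma/x\in du)\,dt.
\end{equation}
By (\ref{eq:UI}), $|\Psi(W_t,u)|\le C(1+u)^{s\vee1}$ for $t<\zeta$. After $\tau$, each system runs until it is first settled. So if $v$ satisfies the hypotheses of Lemma \ref{lem:jump}, that lemma and the uniform integrability given by (\ref{eq:UI}) show that
\[
\Psi(v,u)\longrightarrow\begin{cases}h_s(1+u)-u&\text{if }v(1)>0,\\h_s(1+g(u))-cu&\text{if }v(1)=0,\end{cases}
\]
uniformly in $v$ and locally uniformly in $u$. These hypotheses hold for all $W_t$, $t<\zeta$, unless $\Delta+S\tilde T+A_{\tilde T}>L$. By (\ref{eq:Tq}), the mean of $\tilde T$ on the latter event tends to $0$ as $L\to\infty$, uniformly. Finally, by Lemma \ref{lem:loss}(ii), the mean times spent before $\zeta$ in $\{v(1)>0\}$ and in $\{v(1)=0\}$ are $B\,\E\tilde T+o(1)$ and $(1-B)\E\tilde T+o(1)$.

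Therefore (\ref{eq:comp}) equals $\lambda_*\Gb(x)(\varphi_\eta(s)\E\tilde T+o(1))$, where $\varphi_\eta(s)$ is the integral (\ref{eq:phi}) restricted to $u>\eta$. Adding the three contributions and letting $\eta\downarrow0$ proves (\ref{eq:goal}).
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

Let $0=T_0<T_1<\cdots$ be the ends of the successive steps, and let $X_n=Y_{T_n}$. Then $(W_{T_n})$ is a Markov chain, settled for $n\ge1$. Every time at which the system becomes empty is one of the $T_n$. Let $N=\min\{n\ge1:X_n=0\}$, so that $m=\E_{\mathbf 0}T_N$. We record three facts, all uniform in $\rho$.
\begin{itemize}
\item[(a)] From a state with $0<|w|\le K$, the system empties before the next arrival with probability at least $e^{-\lambda K}$. So the mean number of $n<N$ with $X_n\le K$ is bounded. Since $\E_wT$ is bounded below for $|w|\ge1$, it follows that $\E_{\mathbf 0}N\le Cm$.
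\item[(b)] For each $K$, from any settled state, some $X_n$ exceeds $K$ with probability bounded below. From $\mathbf 0$ we may also require $n<N$. Indeed, fix an integer $i>K+1+\Delta$. Suppose that exactly $(2S+1)i$ customers arrive in $(0,1]$, all with service times in $[1,\Delta]$, and none in $(1,1+\Delta]$. By Lemma \ref{lem:D}, the step containing the last of them ends by time $1+\Delta$, with $W(p+1)>K$.
\item[(c)] For settled $w$ and $s<\alpha$, we have $\E_w|f_s(Y_T)-f_s(|w|)|\le C(1+|w|)^{(s-1)^+}$. This follows from $|Y_T-Y_0|\le A_T+ST$ and (\ref{eq:Tq}).
\end{itemize}

\begin{lemma}\label{lem:lower}
(i) Let $s<1$, $x_0\ge1$ and $\beta\ge0$. Suppose that $\delta_s(w)\ge-\beta\,\E_wT$ for all settled $w$ with $|w|>x_0$. If $m<\infty$, then $\beta m\ge c_1$, where $c_1>0$ depends neither on $\rho$ nor on $\beta$.

(ii) In the split system, if $m<\infty$ then $\lambda\eps m\ge k$.
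\end{lemma}

\begin{proof}
(i) Start from $\mathbf 0$. Let $n_1$ be the first index with $X_n>2x_0$, and $n_2$ the first later one with $X_n\le x_0$. On $\{n_1<N\}$ we have $n_2\le N$. By (a) and (c) we may sum the drifts from $n_1$ to $n_2-1$, which gives
\[
-\beta m\le\E\bigl[f_s(X_{n_2})-f_s(X_{n_1});n_1<N\bigr]\le-\bigl(f_s(2x_0)-f_s(x_0)\bigr)\P(n_1<N).
\]
Conclude by (b).

(ii) All the work arriving in a cycle is served in it, so the stationary mean number of idle servers is $S-\rho$. The lower block accounts for $I_p$, hence the upper block for $\eps$. All $k$ upper servers are idle in state $\mathbf 0$, which has probability $1/(\lambda m)$.
\end{proof}

\subsection{The critical load}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Here $\eps=0$. By (\ref{eq:drift}), for each $s\ne\kappa$ there is $x_0\ge1$ such that $\delta_s(w)$ has the sign of $s-\kappa$ for settled $w$ with $|w|>x_0$.

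Suppose $\kappa>0$, and take $s\in(0,\kappa)$. Started at any index $n\ge1$ and stopped when $X$ enters $[0,x_0]$, the sequence $f_s(X_n)$ is a non-negative supermartingale. As $f_s(\infty)=\infty$, we get $\liminf X_n<\infty$ a.s. By (a), the system is recurrent. Lemma \ref{lem:lower} shows that $m=\infty$: use (ii) for the split system, and (i) with $s\in(\kappa,1)$ and $\beta=0$ for \JP.

Suppose $\kappa<0$, and take $s\in(\kappa,0)$. Then $(X_n\vee1)^s=1+sf_s(X_n)$ is a supermartingale while $X_n>x_0$. So for $x>K\ge x_0$, the probability that the chain ever goes from level $x$ to $[0,K]$ is at most $(x/K)^s$. By (b) and L\'evy's zero-one law, $\limsup X_n=\infty$ a.s. Hence $X_n\to\infty$, and the system empties only finitely often. By (a), it cannot visit $\{|w|\le K\}$ at arbitrarily large times, so $Y_t\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:phase}]
Let $\Xi(s)=\varphi(s)-\tilde\varphi(s)$, where $\varphi$ refers to \JP. Thus $\Xi(0)$ is the first term of (\ref{eq:phi0}) and $\tilde\varphi(0)$ the second.

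(i) For $p=1$ we have $B=c=\rho_*/(1+\rho_*)$ and $\rho_*>k$. Hence
\[
\Xi(0)\le(1-B)k^\alpha\log(1+d/c)\le\frac{k^\alpha}{\rho_*(1+\rho_*)}<1<B\pi\le|\tilde\varphi(0)|.
\]

For (ii) and (iii), constants do not depend on $S$ or $p$. Fix $s\le0$. Restricting the integral for $\Xi(s)$ to $u\in[2/k,3/k]$ gives a lower bound, and $h_s'\le1$ on $[1,\infty)$ gives an upper bound. With (\ref{eq:cd}) they read
\begin{equation}\label{eq:Xi}
c_2\,k^\nu\,V/\rho_*\le\Xi(s)\le k^\nu\,V/(\nu\rho_*),
\end{equation}
where $c_2=c_2(s,\alpha)>0$. By (\ref{eq:phitilde}), $\tilde\varphi(s)$ is bounded. Since $c<1$, (\ref{eq:cd}) gives $S-\rho_*=I<p/(k+1)$, so $S/2\le\rho_*\le S$. Passing to subsequences, it suffices to treat two regimes.

\medskip\noindent{\em First regime: $k=O(\sqrt S)$.} Then $\ell=0$. The number of busy servers is a Poisson variable of mean $\rho_*$, conditioned to be at most $p$. As $p\ge\rho_*-k$, the conditioning event has probability bounded below. So all atoms are $O(S^{-1/2})$, and $V/\rho_*$ is bounded below.

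If $k\to\infty$, (\ref{eq:Xi}) gives $\varphi(s)\to\infty$ for each $s\le0$. This proves transience, and also (iii). If $k$ is bounded, then $B=k/\rho_*$ is of order $1/S$. This forces $I=o(S)$, because $B_p$ is exponentially small in $S$ at loads below $(1-\delta)S$, for any $\delta>0$. So $B\to0$ and $c\to0$. Thus $\tilde\varphi(0)\to0$ while $\Xi(0)$ is bounded below, and the system is again transient.

\medskip\noindent{\em Second regime: $k/\sqrt S\to\infty$.} Then $I=o(k)$, so $\rho_*\sim S$ and $\rho_*-p=k-I\sim k$. The probability of $j$ idle servers is proportional to $\prod_{i=0}^{j-1}(p-i)/\rho_*$. This law is stochastically dominated by the geometric law of ratio $p/\rho_*$, so $V=O(S^2/k^2)$ and $(1-B)d\to0$. Since $1-\alpha(1-B)d\le B+(1-B)c^\alpha\le1$, we get $\tilde\varphi(0)\to-\pi/\sin\pi\nu$.

If $\ell=\infty$, then (\ref{eq:Xi}) gives $\Xi(0)=O(Sk^{\alpha-3})\to0$, and the system is null recurrent. Otherwise $k=o(S)$. For $j\sim vS/k$ the above product then tends to $e^{-v}$, so $V\sim S^2/k^2$ by dominated convergence. Substituting $u=v/k$ and using dominated convergence again,
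\[
\Xi(0)=(1-B)k^\alpha\int_1^\infty\log\Bigl(1+\frac{d(v-1)}{k+cv}\Bigr)\frac{\alpha\,dv}{v^{\alpha+1}}\sim\frac{(1-B)dk^\nu}\nu\sim\frac{Sk^{\alpha-3}}\nu.
\]
Hence $\varphi(0)\to1/(\nu\ell)-\pi/\sin\pi\nu$, with $1/0=\infty$, and Theorem \ref{thm:crit} applies.
\end{proof}

\subsection{The probability of an empty system}

\begin{proof}[Proof of Theorem \ref{thm:empty}]
Fix $s<\kappa$, so that $s<1$. By (\ref{eq:drift}) there is $x_0$ such that, for $\eps$ small and $w$ settled with $|w|=x>x_0$,
\[
\delta_1(w)\le\E_w[T]\bigl((\varphi(1)+1)a(x)-\eps/2\bigr),\qquad\delta_s(w)\le-\tfrac12\E_w[T]\,|\varphi(s)|\,x^{s-1}a(x).
\]
By Potter's bounds there is $K$ such that $(\varphi(1)+1)a(x)\le\eps/4$ for $x\ge Kb$. Put $\mu=2(\varphi(1)+1)(Kb)^{1-s}/|\varphi(s)|$. Treating $x\le Kb$ and $x>Kb$ separately, we find
\[
\delta_1(w)+\mu\,\delta_s(w)\le-\tfrac\eps4\,\E_wT\qquad(x>x_0).
\]
For $x\le x_0$ the left side is at most $C(1+\mu)$, by (c). The function $f_1+\mu f_s$ is non-negative. Sum its drifts up to $n\wedge N$, use (a), and let $n\to\infty$. This shows that $T_N$ has a finite mean from every settled state, so the system is positive recurrent, and that
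\[
m\le Cb^{1-s}/\eps.
\]

For the \JP\ system, now fix $s\in(\kappa,1)$. For $x$ above some $x_0$ and $\eps$ small,
\[
\delta_s(w)\ge\E_w[T]\,x^{s-1}\bigl(\varphi(s)a(x)/2-2\eps\bigr).
\]
By Potter's bounds there is $K$ such that this is non-negative for $x_0<x\le b/K$. For $x>b/K$ it is at least $-2\eps(b/K)^{s-1}\E_wT$. Lemma \ref{lem:lower}(i) then gives $m\ge b^{1-s}/(C\eps)$. For the split system, Lemma \ref{lem:lower}(ii) gives $m\ge1/(C\eps)$. Letting $s\to\kappa$, in both systems
\begin{equation}\label{eq:m}
m=b^{1-\kappa+o(1)}/\eps=\eps^{-(\alpha-\kappa)/\nu+o(1)}.
\end{equation}
The stationary probability of $\mathbf 0$ is $1/(\lambda m)$.
\end{proof}

\subsection{The heavy-traffic limit}

Define a random variable $Z_\eps$ by
\[
\P(Z_\eps\in\cdot)=\frac1m\,\E_{\mathbf 0}\sum_{n<N}(T_{n+1}-T_n)\,\mathbf 1\{X_n/b\in\cdot\}.
\]

\begin{proposition}\label{prop:moments}
As $\eps\to0$, every sequence of the $Z_\eps$ has a subsequence converging in law to a $(0,\infty)$-valued variable $Z$. Any such limit satisfies
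\begin{equation}\label{eq:rec}
\varphi(s)\,\E Z^{s-\alpha}=\E Z^{s-1}<\infty,\qquad\kappa<s<\alpha.
\end{equation}
\end{proposition}

\begin{proof}
Fix $s\in(\kappa,\alpha)$ and a small $\eps>0$. If $s>1$, (\ref{eq:drift}) gives $\delta_s(w)\le-\frac\eps4|w|^{s-1}\E_wT$ outside a bounded set. Since $f_s\ge0$ and $\E_{\mathbf 0}N<\infty$, it follows that $\E_{\mathbf 0}\sum_{n<N}X_n^{s-1}<\infty$. So whether or not $s>1$, fact (c) allows us to sum the drifts over a whole cycle:
\[
\E_{\mathbf 0}\sum_{n<N}\delta_s(W_{T_n})=0.
\]
For fixed $x_0$, the terms with $X_n\le x_0$ contribute $O(1)$, by (a) and (c). Divide by $m\eps b^{s-1}$, which tends to infinity by (\ref{eq:m}), and write $r_\eps(z)=a(bz)/\eps$. By (\ref{eq:drift}), for every $\delta>0$ and every large enough $x_0$,
\begin{multline}\label{eq:approx}
\Bigl|\E\bigl[Z_\eps^{s-1}\bigl(\varphi(s)r_\eps(Z_\eps)-1\bigr);\,bZ_\eps>x_0\bigr]\Bigr|\\
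\le\delta\,\E\bigl[Z_\eps^{s-1}\bigl(r_\eps(Z_\eps)+1\bigr);\,bZ_\eps>x_0\bigr]+o(1)
\end{multline}
as $\eps\to0$. Also $\P(bZ_\eps\le x_0)\le C/m\to0$.

The functions $r_\eps(z)$ converge to $z^{-\nu}$, locally uniformly on $(0,\infty)$. By Potter's bounds they are arbitrarily large on $(x_0/b,1/K]$ and arbitrarily small on $[K,\infty)$, for $K$ large. Define the finite quantities
\[
P_s=\E\bigl[Z_\eps^{s-1}r_\eps(Z_\eps);\,x_0/b<Z_\eps\le1\bigr],\qquad Q_s=\E\bigl[Z_\eps^{s-1};\,Z_\eps>1\bigr].
\]
As $\varphi(s)>0$, (\ref{eq:approx}) with a small $\delta$ implies $P_s\le C(1+Q_s)$ and $Q_s\le C(1+P_s)$.

Take $\kappa<s_1<s<s_2<\alpha$ with $s_2>1$, and $x_0$ suitable for all three exponents. We have $P_{s_2}\le P_{s_1}$. By Jensen's inequality, $Q_{s_1}\le1+Q_{s_2}^{\,\vartheta}$, where $\vartheta=(s_1-1)^+/(s_2-1)<1$. Hence $Q_{s_2}\le C(1+Q_{s_2}^{\,\vartheta})$. So $Q_{s_2}$, and then $P_{s_1}$, remain bounded as $\eps\to0$.

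These two bounds prevent mass from escaping to $0$ or $\infty$. They also make both $Z_\eps^{s-1}r_\eps(Z_\eps)$ and $Z_\eps^{s-1}$ uniformly integrable on $\{bZ_\eps>x_0\}$. Pass to the limit in (\ref{eq:approx}), and let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
We first show that (\ref{eq:rec}) determines the law of $Z$. The function $M(u)=\E Z^{-u}$ is analytic on $-\nu<\re u<\alpha-\kappa$. By (\ref{eq:rec}) and analytic continuation,
\[
\varphi(1-u)\,M(u+\nu)=M(u),\qquad-\nu<\re u<1-\kappa.
\]
This relation extends $M$ meromorphically to $\re u>-\nu$. By Lemma \ref{lem:phi}, the only zero of $\varphi$ in $\re s\le\kappa$ is the simple zero $\kappa$. So the poles of $M$ are the points $u_n=\alpha-\kappa+n\nu$, $n\ge0$. They are simple, with residues
\[
-\frac{C_0}{\prod_{i=1}^n\varphi(\kappa-i\nu)},\qquad C_0=\frac{M(1-\kappa)}{\varphi'(\kappa)}>0.
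\]
The same lemma shows that in every closed vertical strip of $\re u>0$, the function $M$ is bounded far from the real axis. It also gives $|\varphi(s)|\ge|\varphi(\re s)|$ for $\re s<\kappa$. With $u_*=u_0-\nu/2>0$, we deduce
\[
|M(u)|\le\frac{M(u_*)}{\prod_{i=1}^n|\varphi(\kappa-(i-\frac12)\nu)|}\qquad\text{for }\re u=u_*+n\nu.
\]
Since $\varphi(-\infty)=-\infty$, this bound and the residues decay faster than any exponential in $n$. We may therefore move the contour to the right in Perron's formula:
\[
\E\log^+\frac zZ=\frac1{2\pi i}\int_{\re u=u_*}\frac{z^uM(u)}{u^2}\,du=C_0\sum_{n\ge0}\frac{z^{u_n}}{u_n^2\prod_{i=1}^n\varphi(\kappa-i\nu)},\qquad z>0.
\]
Applying $z\,d/dz$ gives $\P(Z\le z)$. One more differentiation shows that the density of $Z$ is $C_0$ times (\ref{eq:density}). The constant is fixed by the total mass, so the limit law is unique, and $Z_\eps$ converges to it.

For the split system, (\ref{eq:phitilde}) gives $C_0=1/(\omega\Gamma(\nu))$ and
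\[
\prod_{i=1}^n\tilde\varphi(1-i\nu)=(-\omega)^n\,\frac{\Gamma((n+1)\nu)}{\Gamma(\nu)}.
\]
Integrating the density term by term gives the stated law of $\tilde Z$.

It remains to pass from $Z_\eps$ to the stationary law, which is $m^{-1}\E_{\mathbf 0}\int_0^{T_N}\mathbf 1\{W_t\in\cdot\}\,dt$. For $T_n\le t<T_{n+1}$, both $D(W_t)$ and $|Y_t-X_n|$ are at most
\[
\xi_n=\Delta+S(T_{n+1}-T_n)+A_{T_{n+1}}-A_{T_n}.
\]
The stationary fraction of time spent in steps with $\xi_n>K$ is at most
\[
\frac{\E_{\mathbf 0}N}m\,\sup_{w\text{ settled}}\E_w[T;\,\xi_0>K].
\]
By (a) and (\ref{eq:Tq}), this tends to $0$ as $K\to\infty$, uniformly in $\eps$. So the stationary profile can be coupled with $Z_\eps$ in such a way that it differs from $bZ_\eps\,(0,\dots,0,1/k,\dots,1/k)$ by a tight error. Dividing by $b\to\infty$ completes the proof.
\end{proof}

\end{document}
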